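\documentclass[technote,12pt,draftcls,onecolumn,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,cite}
\usepackage[T1]{fontenc}

\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defin}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{The Asymptotic Facet Complexity of a Near-Minimal Robust Positively Invariant Polytope for Almost Every Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a stable discrete-time linear system in $\R^n$ whose disturbance set is a polytope with the origin in its interior, we study the least number of facets of a robust positively invariant (RPI) polytope within distance $\epsilon$ of the minimal RPI set. For almost every system matrix, this number is asymptotic to $K\log^{n-1}(1/\epsilon)$ as $\epsilon\to0$. When the disturbance set is a zonotope, $K$ is explicit and does not involve the slowest eigenvalue. A simple pruning rule selects normal vectors with which a single linear program attains this optimum. For every system with algebraic data and a zonotopic disturbance set, the least number of facets has the order of an integer power of $\log(1/\epsilon)$, and the same rule is optimal up to a constant factor.
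\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this note is the linear system
\begin{equation}
x^+ = Ax+w, \qquad w\in\W,
\label{eq:dyn}
\end{equation}
in which $x\in\R^n$, $n\geq2$, the matrix $A$ is Schur stable, and $\W$ is a polytope with the origin in its interior. A set $\mathcal{R}$ is robust positively invariant (RPI) if $A\mathcal{R}\oplus\W\subseteq\mathcal{R}$. Every nonempty closed RPI set contains the minimal RPI (mRPI) set~\cite{KG98}
\begin{equation}
\F=\bigoplus_{k=0}^{\infty}A^k\W .
\label{eq:F}
\end{equation}
We ask how many inequalities an RPI polytope needs in order to lie within distance $\epsilon$ of $\F$, and which normal vectors they should have.

Both the accuracy and the number of inequalities matter in tube-based model predictive control~\cite{MSR05}. The first determines how far the constraints are tightened, and the second adds to the size of the on-line problem. Two constructions are standard. Rakovi\'c \emph{et al.}~\cite{RKK+05} truncate and inflate the sum~\eqref{eq:F}, which achieves any accuracy with $O(\log^{n-1}(1/\epsilon))$ facets; explicit forms for zonotopic $\W$ are given in~\cite{SHO13}. Alternatively, one fixes a matrix $P$ of $r$ normal vectors and seeks the smallest RPI set of the form $\{x:Px\leq q\}$~\cite{RKC13}. Trodden~\cite{Trodden16} calls this the $(P,r)$-mRPI set, and shows that a single linear program (LP) computes it whenever it exists.

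The second construction leaves the choice of $P$ to the designer. Ernst, Gr\"une and Rieger~\cite{EGR19} bound its error in terms of how densely the normals fill the sphere, and normals that approximate all convex sets at once are constructed in~\cite{HMV26}; see also the survey~\cite{HMV24}. These results, like the $O(\epsilon^{-(n-1)/2})$ facet bound for general convex bodies~\cite{Dudley74}, are upper bounds. We are not aware of earlier work that determines the least possible number of facets, $r^*(\epsilon)$, for a given system as $\epsilon\to0$.

The main result of this note does so for almost every system. Order the eigenvalues of $A$ so that $|\lambda_1|\geq\dots\geq|\lambda_n|$. Under a nonresonance condition,
\begin{equation}
r^*(\epsilon)\sim\frac{\gamma}{(n-1)!}\prod_{j=2}^{n}\frac{\log(1/\epsilon)}{\log(1/|\lambda_j|)}
\qquad\text{as }\epsilon\to0 .
\label{eq:law}
\end{equation}
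If $\W$ has $m$ edge directions, then $n+1\leq\gamma\leq2m^{n-1}$, and $\gamma=2m^{n-1}$ when $\W$ is a zonotope, for instance a box. For each $\W$, the condition holds for almost every $A$. It also holds for algebraic data that satisfy three explicit conditions.

Three consequences follow for nonresonant systems. First, the optimum is attained, asymptotically, by the LP of~\cite{Trodden16} with explicit normals. They are obtained by giving each normal its own truncation horizon in~\eqref{eq:F}. Second, invariance costs nothing to leading order, since~\eqref{eq:law} also holds for polytopes that are not required to be RPI. Third, the product in~\eqref{eq:law} omits the slowest eigenvalue, which is the one that fixes the horizon in~\cite{RKK+05}. The sets of~\cite{RKK+05} are asymptotically optimal exactly when all eigenvalues have the same modulus, and their excess can be an arbitrarily large factor.

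Two further results need no nonresonance condition. For every system, $r^*(\epsilon)$ is asymptotically at most $(n-1)!$ times the right-hand side of~\eqref{eq:law} with $\gamma=2m^{n-1}$. For every system with algebraic data and zonotopic $\W$, it has the exact order $\log^d(1/\epsilon)$ for an integer $d$, and our normals are optimal up to a constant factor. The case $d=0$ is the one in which $\F$ is a polytope, a situation studied for convex hulls of self-affine tiles in~\cite{SW99}.

All of these asymptotic statements concern a fixed system and explicit half-space descriptions. They do not apply to descriptions with auxiliary variables. The proofs borrow the inflation device of~\cite{RKK+05} and the familiar idea of counting caps in polytopal approximation (see, e.g.,~\cite{AAFM19}). The new step is to show that one piecewise linear function of the switching times of the disturbance decides both which facets are indispensable and which survive the pruning.

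Section~\ref{sec:prune} constructs the normals, and Section~\ref{sec:law} proves~\eqref{eq:law}. Section~\ref{sec:res} treats systems that may be resonant. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:conc}.

\emph{Notation:} Normal vectors are rows, and $h(\mathcal{X},c)=\sup\{cx:x\in\mathcal{X}\}$. The face exposed by $c$ is the set of maximizers. The norm is Euclidean, with unit ball $\B$, and $\oplus$ is Minkowski addition. We write $\F_T=\bigoplus_{k=0}^{T}A^k\W$, $L=\log(1/\epsilon)$ and $\ell_j=\log(1/|\lambda_j|)$, so that $0<\ell_1\leq\dots\leq\ell_n\leq\infty$. The letter $C$ denotes a positive constant that depends only on $(A,\W)$ and may change from line to line. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means $C^{-1}\leq f/g\leq C$. In asymptotic arguments, $\epsilon$ is sufficiently small.

\section{Existence of an RPI set with pruned normals}
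\label{sec:prune}

Two assumptions are in force throughout.
\begin{assump}\label{as:W}
$\W$ is a polytope, and the origin is an interior point of it.
\end{assump}
\begin{assump}\label{as:A}
The spectral radius of $A$ is less than one.
\end{assump}

The set $\F$ is then compact and convex, and $\F=A\F\oplus\W$. Fix $\Gamma$ and $\varrho$ such that $\F\oplus(-\F)\subseteq\Gamma\W$ and $\F\subseteq\varrho\B$.

\begin{defin}[Facet complexity]
$r^*(\epsilon)$ is the least number of facets of an RPI polytope contained in $\F\oplus\epsilon\B$. Likewise, $r_0(\epsilon)$ is the least number of facets of any polytope within Hausdorff distance $\epsilon$ of $\F$.
\end{defin}

Clearly $r_0(\epsilon)\leq r^*(\epsilon)$. The following variant of the inflation argument of~\cite{RKK+05} gives a converse.

\begin{lem}\label{lem:scale}
Let $\F\subseteq\Q\subseteq(1-\theta)^{-1}\F$, where $0\leq\theta<1/(\Gamma+1)$. Then some multiple of $\Q$ is RPI and is contained in $(1-(\Gamma+1)\theta)^{-1}\F$. In particular, $r^*(C\epsilon)\leq r_0(\epsilon)$.
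\end{lem}
\begin{IEEEproof}
Put $\beta=(1-\theta)^{-1}$ and $s=(1-\theta)/(1-(\Gamma+1)\theta)$, so that $s(\beta-1)\Gamma+1=s$. Since $A\F\subseteq\F\subseteq\Gamma\W$,
\begin{equation*}
A(s\Q)\oplus\W\subseteq sA\F\oplus s(\beta-1)A\F\oplus\W\subseteq sA\F\oplus s\W=s\F\subseteq s\Q .
\end{equation*}
Also $s\Q\subseteq s\beta\F$, which is the stated bound. Finally, $\F$ contains a ball about the origin. A polytope within distance $\epsilon$ of $\F$ therefore has a multiple that satisfies the hypothesis with $\theta=O(\epsilon)$.
\end{IEEEproof}

The method of~\cite{RKK+05} retains every facet normal of the partial sum up to a common horizon. We retain a normal only if it has appeared by the time its own orbit has decayed.

\begin{defin}[Pruned normals]\label{def:prune}
For $0<\eta<1$ and $p\neq0$, let
\begin{equation*}
T_\eta(p)=\min\bigl\{k\geq0: h(\W,pA^k)\leq\eta\,h(\W,p)\bigr\}.
\end{equation*}
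Then $\cP_\eta$ is the set of unit vectors $p$ such that $p$ is an outer facet normal of $\F_{T_\eta(p)}$.
\end{defin}

A facet normal of $\F_T$ is a facet normal of $\F_s$ for every $s\geq T$. If $A^s\W\subseteq\eta\W$, then $T_\eta(p)\leq s$ for all $p$. Hence $\cP_\eta$ is a subset of the finitely many facet normals of $\F_s$, and it can be found by testing each of them.

\begin{theorem}\label{thm:prune}
Suppose Assumptions~\ref{as:W} and~\ref{as:A} hold, and let $0<\eta<1/(\Gamma(\Gamma+1))$. If the rows of $P$ are the elements of $\cP_\eta$, then the $(P,r)$-mRPI set exists and is contained in $(1-\Gamma(\Gamma+1)\eta)^{-1}\F$.
\end{theorem}
\begin{IEEEproof}
Let $x=\sum_kA^kw_k$, with $w_k\in\W$, be a boundary point of $\F$. Define
\begin{equation*}
\mathcal{C}_T=\bigl\{c: cw_0=1,\ \ cA^kw_k=h(\W,cA^k)\text{ for }0\leq k\leq T\bigr\}.
\end{equation*}
This is a section of the normal cone of $\F_T$ at $\sum_{k\leq T}A^kw_k$. On that cone $cw_0=h(\W,c)$, which is positive for $c\neq0$. So $\mathcal{C}_T$ is a polytope whose vertices are facet normals of $\F_T$.

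A suitably scaled outer normal to $\F$ at $x$ belongs to every $\mathcal{C}_T$. Since $A^T\to0$ as $T\to\infty$, there is a least $T$ for which the minimum of $h(\W,cA^T)$ over $\mathcal{C}_T$ is at most $\eta$. On $\mathcal{C}_T$ this function equals $cA^Tw_T$ and is linear, so the minimum is attained at a vertex $p$. For $k<T$ we have $p\in\mathcal{C}_k$, and hence $h(\W,pA^k)>\eta$. Thus $T_\eta(p)=T$ and $p/\|p\|\in\cP_\eta$.

With $x'=\sum_{j\geq0}A^jw_{T+j}\in\F$, we obtain
\begin{equation*}
h(\F,p)-px=h(\F,pA^T)-pA^Tx'\leq\Gamma h(\W,pA^T)\leq\Gamma\eta\,h(\F,p).
\end{equation*}
Let $\Q=\{y:py\leq h(\F,p)\text{ for all }p\in\cP_\eta\}$. We have shown that $tx\in\Q$ implies $t\leq(1-\Gamma\eta)^{-1}$, for every boundary point $x$ of $\F$. Hence $\F\subseteq\Q\subseteq(1-\Gamma\eta)^{-1}\F$. Lemma~\ref{lem:scale} gives an RPI set with normals $P$ that obeys the stated bound. The $(P,r)$-mRPI set therefore exists and is contained in it~\cite{RKC13,Trodden16}.
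\end{IEEEproof}

We write $\cP(\epsilon)$ for $\cP_\eta$ with $\eta=\epsilon/[\Gamma(\Gamma+1)(\varrho+\epsilon)]$. With these normals, the LP of~\cite{Trodden16} returns an RPI polytope inside $\F\oplus\epsilon\B$, and so
\begin{equation}
r_0(\epsilon)\leq r^*(\epsilon)\leq|\cP(\epsilon)| .
\label{eq:chain}
\end{equation}

\begin{remark}
The normals can be reused when the disturbance set changes. Suppose $\W'$ has the same normal fan as $\W$, and $a\W\subseteq\W'\subseteq a^{-1}\W$. The partial sums for the two sets have the same facet normals, and the horizon of $p$ for $(\W',\eta/a^2)$ is at most $T_\eta(p)$. So $\cP_\eta$ contains the pruned normals for $(\W',\eta/a^2)$.
\end{remark}

\section{The least number of facets}
\label{sec:law}

Let $e_1,\dots,e_m$ be unit vectors, one for each edge direction of $\W$. A \emph{label} is a pair $(k,i)$, with \emph{time} $k\geq0$ and \emph{vector} $A^ke_i$. A unit vector $p$ \emph{realizes} a set $S$ of $n-1$ labels if their vectors are linearly independent and, for each $(k,i)\in S$, the face of $\W$ exposed by $pA^k$ contains an edge parallel to $e_i$.

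In that case $p$ annihilates the vectors of $S$, so at most two vectors $\pm p$ realize $S$. If $\W$ is a zonotope and the vectors of $S$ are independent, both do. A face of a Minkowski sum is the sum of the corresponding faces. Hence $p$ is a facet normal of $\F_T$ if and only if it realizes a set whose times are at most $T$.

\begin{lem}\label{lem:cap}
Let $\Q$ be a polytope within distance $\epsilon$ of $\F$. To each pair $(S,p)$ in which $p$ realizes $S$, one can assign a unit facet normal $c$ of $\Q$ such that
\begin{equation}
|cA^ke_i|\leq C\epsilon\quad\text{for all }(k,i)\in S,
\label{eq:cap}
\end{equation}
and $h(\W,c)-cw\leq2\epsilon$ for some $w$ in the face of $\W$ exposed by $p$.
\end{lem}
\begin{IEEEproof}
For each $k$, choose $w_k$ in the face of $\W$ exposed by $pA^k$. If $k$ is a time of $S$, take the average of the midpoints of the edges that correspond to the labels with time $k$. Then $w_k\pm C^{-1}e_i\in\W$ for $(k,i)\in S$.

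The point $x=\sum_kA^kw_k$ maximizes $p$ over $\F$. Some unit facet normal $c$ of $\Q$ has $h(\Q,c)-cx\leq\epsilon$. Otherwise $\Q$ would contain a ball about $x$ of radius greater than $\epsilon$, giving $h(\Q,p)>h(\F,p)+\epsilon$. It follows that
\begin{equation*}
\sum_{k\geq0}\bigl(h(\W,cA^k)-cA^kw_k\bigr)=h(\F,c)-cx\leq2\epsilon .
\end{equation*}
Every term is non-negative, and the $k$th is at least $C^{-1}|cA^ke_i|$ when $(k,i)\in S$. This gives~\eqref{eq:cap}, and the term $k=0$ gives the other claim.
\end{IEEEproof}

\subsection{The nonresonance condition}

Let $A$ be invertible and diagonalizable over $\mathbb{C}$, with left eigenvectors $u_1,\dots,u_n$. For times $t_1\leq\dots\leq t_n$, the determinant of $(A^{t_1}y_1,\dots,A^{t_n}y_n)$ is a fixed nonzero multiple of
\begin{equation}
\sum_{\sigma}\operatorname{sgn}(\sigma)\prod_{j=1}^n\lambda_{\sigma(j)}^{t_j}\,u_{\sigma(j)}y_j ,
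\label{eq:expand}
\end{equation}
where $\sigma$ runs over all permutations. By the rearrangement inequality, the largest of the monomials $\prod_j\lambda_{\sigma(j)}^{t_j}$ has modulus $\exp(-\Phi(t))$, where $\Phi(t)=\sum_{j=1}^n\ell_{n+1-j}t_j$. Therefore
\begin{equation}
\bigl|\det(A^{t_1}y_1,\dots,A^{t_n}y_n)\bigr|\leq C\exp(-\Phi(t))\quad\text{if all }\|y_j\|\leq1 .
\label{eq:detup}
\end{equation}
For a set $U$ of $n$ labels, let $D(U)$ be the determinant of their vectors, and let $\Phi(U)$ be $\Phi$ evaluated at their sorted times. Call $U$ \emph{$(\delta,N)$-bad} if its times are at most $N$ and
\begin{equation*}
|D(U)|<\exp(-\Phi(U)-\delta N).
\end{equation*}

\begin{assump}[Nonresonance]\label{as:NR}
$A$ is invertible and diagonalizable over $\mathbb{C}$. For every $\delta>0$, the number of $(\delta,N)$-bad sets is $o(N^{n-1})$ as $N\to\infty$.
\end{assump}

The next result shows that this is the typical situation.

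\begin{prop}\label{prop:NR}
(i) For every $\W$, Assumption~\ref{as:NR} holds for Lebesgue-almost every Schur stable $A$.

(ii) It holds whenever $A$ is invertible, $A$ and $e_1,\dots,e_m$ have algebraic entries, and
\begin{enumerate}
\item[(a)] $\lambda_1^{a_1}\cdots\lambda_n^{a_n}\neq1$ for every nonzero $a\in\mathbb{Z}^n$ with $\sum_ja_j=0$;
\item[(b)] $u_je_i\neq0$ for all $i$ and $j$;
\item[(c)] $(u_je_i)(u_{j'}A^ke_{i'})\neq(u_{j'}e_i)(u_jA^ke_{i'})$ for all $j\neq j'$ and all labels $(k,i')\neq(0,i)$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Call the differences $t_{j+1}-t_j$ the gaps of $U$, and put $M=n!$. Only $O(N^{n-2})$ sets have two gaps below a fixed bound, so such sets may be ignored.

Suppose (b) holds. If no gap is zero, then~\eqref{eq:expand} has the form
\begin{equation}
f=\sum_{\kappa}b_\kappa\lambda_1^{\kappa_1}\cdots\lambda_n^{\kappa_n},
\label{eq:f}
\end{equation}
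where $\kappa$ runs over the distinct rearrangements of $t$. The coefficients $b_\kappa$ come from a finite set of nonzero numbers that does not depend on $t$. If exactly one gap is zero, a Laplace expansion along the two columns concerned gives the same conclusion, provided that (c) holds for $k=0$.

(i) Almost every $A$ has distinct nonzero eigenvalues, and then $A=V\Lambda V^{-1}$ with $\Lambda$ in real block-diagonal form. The map $(V,\Lambda)\mapsto A$ is a submersion, so it suffices to treat almost every $\Lambda$ for almost every $V$. The $u_j$ depend only on $V$ and the block structure. For almost every $V$, both (b) and the case $k=0$ of (c) hold; fix such a $V$.

Parametrize $\Lambda$ by $s\in\R^n$, writing a real eigenvalue as $\pm\exp(s_j)$ and a conjugate pair as $\exp(s_j\pm\mathrm{i}s_{j+1})$. Each monomial in~\eqref{eq:f} becomes $\pm\exp(\omega_\kappa\cdot s)$. The vectors $\omega_\kappa$ are distinct, and their entries are Gaussian integers of modulus at most $2N$.

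Cover a bounded region of parameters by cubes of side $\tau=N^{-M(n+4)}$. On one cube, normalize $f$ so that the largest monomial at the centre has modulus one, and let $\kappa^0$ be its index. For each $\kappa\neq\kappa^0$, choose a coordinate $j$ in which $\omega_\kappa$ and $\omega_{\kappa^0}$ differ, and apply the operator $\partial/\partial s_j-\omega_{\kappa,j}$. Together these operators remove all terms but one, and that term has modulus at least $C^{-1}$ at the centre. So some partial derivative of $f$ of order less than $M$ has modulus at least $C^{-1}N^{-M}$ there.

Let $\tilde f$ be the Taylor polynomial of $f$ of degree $M-1$ about the centre. On the cube,
\begin{equation*}
\sup|\tilde f|\geq C^{-1}N^{-M}\tau^{M-1},\qquad |f-\tilde f|\leq C(N\tau)^M .
\end{equation*}
For large $N$, wherever $U$ is $(\delta,N)$-bad we therefore have $|\tilde f|\leq CN^{2M}\tau\sup|\tilde f|$.

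The Remez inequality~\cite{BG73} states that a polynomial of degree at most $M$ on a cube is bounded by $\theta$ times its supremum on at most a fraction $C\theta^{1/M}$ of the cube. Hence $U$ is bad on a fraction $O(N^{-n-2})$ of each cube. There are $O(N^n)$ sets $U$. By the Borel--Cantelli lemma, applied to a sequence of values $\delta\to0$, almost every $s$ has the property that, for each $\delta$ and all large $N$, no set with at most one zero gap is bad.

(ii) We use two theorems of Evertse~\cite[Theorems 1 and 2]{Evertse84}. They concern tuples $(x_1,\dots,x_{M'})$ from a finitely generated multiplicative group of algebraic numbers. First, up to a common factor, only finitely many tuples have zero sum and no vanishing proper subsum. Second, for each $\theta>0$ there is $C_\theta$ such that every tuple with no vanishing subsum satisfies
\begin{equation*}
|x_1+\dots+x_{M'}|\geq C_\theta^{-1}H^{-\theta}\max_j|x_j| ,
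\end{equation*}
where $H$ is the largest Weil height of the $x_j$.

Consider a sum~\eqref{eq:f} with coefficients in a fixed finite set of nonzero algebraic numbers. If a subsum vanishes, apply the first theorem to a minimal one. By (a), some difference $\kappa-\kappa'$ of distinct exponents then lies in a fixed finite set. This is impossible if all nonzero gaps exceed a bound $G$ that depends on the set of coefficients. In that case the second theorem applies with $H\leq\exp(CN)$. For large $N$, it shows that $|f|$ is at least $\exp(-\delta N/2)$ times the largest monomial.

This settles the sets all of whose gaps exceed some bound $G_1$. Suppose instead that one gap equals $k\leq G_1$, say between the labels $(t,i)$ and $(t+k,i')$. Regard the second column as $A^t(A^ke_{i'})$, and expand along these two columns. By (b) and (c), we again obtain a sum~\eqref{eq:f} with nonzero coefficients from a finite set. Its largest monomial has modulus at least $\exp(-\Phi(U))$. So $U$ is not bad, provided that its other gaps exceed a second bound $G_2\geq G_1$. The remaining sets have two gaps of size at most $G_2$.
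\end{IEEEproof}

\subsection{Counting the facets}

For $k=(k_1,\dots,k_{n-1})$ with $k_1<\dots<k_{n-1}$, let $\mu(k)$ be the number of pairs $(S,p)$ such that $S$ has times $k$ and $p$ realizes $S$. The constant $\gamma$ in~\eqref{eq:law} is the mean value of $\mu$.

\begin{lem}\label{lem:mean}
Suppose Assumptions~\ref{as:W}--\ref{as:NR} hold. There is a number $\gamma$ such that, for every bounded convex set $\Omega\subset\{0<k_1<\dots<k_{n-1}\}$ with nonempty interior,
\begin{equation*}
\sum_{k\in N\Omega\cap\mathbb{Z}^{n-1}}\mu(k)\sim\gamma\operatorname{vol}(\Omega)N^{n-1}\qquad\text{as }N\to\infty .
\end{equation*}
Moreover, $n+1\leq\gamma\leq2m^{n-1}$. If $\W$ is a zonotope then $\gamma=2m^{n-1}$, and if $n=2$ then $\gamma$ is the number of edges of $\W$.
\end{lem}
\begin{IEEEproof}
Clearly $\mu(k)\leq2m^{n-1}$. For a lower bound, consider the mixed area measure of the full-dimensional polytopes $A^{k_1}\W,\dots,A^{k_{n-1}}\W$~\cite[Section 5.1]{Schneider14}. It is discrete, its centroid is the origin, and it is not concentrated on a great subsphere. So it has at least $n+1$ atoms. At an atom $p$, the $n-1$ exposed faces contain edges with independent directions, so $p$ realizes a set with times $k$. Thus $\mu(k)\geq n+1$. For $n=2$, $\mu(k)$ is the number of edges of $A^{k_1}\W$, and the lemma follows. Now let $n\geq3$.

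Consider the finitely many functions
\begin{equation*}
D(k)=\det\bigl(A^{k_1}e_{i_1},\dots,A^{k_{n-1}}e_{i_{n-1}},A^{k_j}e_i\bigr),\qquad i\neq i_j .
\end{equation*}
Suppose none of them vanishes at $k$. Their signs then give the signs of $pA^{k_j}e_i$ for the two unit vectors $p$ that annihilate the first $n-1$ columns. The face of $\W$ exposed by a vector is determined by the signs of that vector on the edge directions. So $\mu(k)$ is a function of the signs of the $D(k)$. For a zonotope it equals $2m^{n-1}$.

Let $z=(\lambda_j/|\lambda_j|)_{j=1}^n$, and let $\mathcal{G}$ be the closure of the powers of $z$ in the $n$-torus. Then $\mathcal{G}^{n-1}$ is a finite union of translates of a torus. By the Kronecker--Weyl theorem, the points $\zeta(k)=(z^{k_1},\dots,z^{k_{n-1}})$, $k\in N\Omega$, become equidistributed in it.

In~\eqref{eq:expand}, the difference $\sum_j\ell_{\sigma(j)}t_j-\Phi(t)$ is a combination of the gaps with non-negative coefficients that depend only on $\sigma$. Separating the terms for which this difference vanishes gives
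\begin{equation*}
D(k)\exp(\Phi)=g(\zeta(k))+O\bigl(\exp(-\Delta(k)/C)\bigr).
\end{equation*}
Here $\Phi$ is evaluated at the times of the $n$ columns, $g$ is a real trigonometric polynomial, and $\Delta(k)=\min_j(k_{j+1}-k_j)$.

Suppose $g$ vanished on a whole component of $\mathcal{G}^{n-1}$. Then a positive proportion of the $k$ with $k_{n-1}\leq N$ and $\Delta(k)\geq N/(2n)$ would give $(\delta,N)$-bad sets, for a fixed $\delta>0$. This contradicts Assumption~\ref{as:NR}. Since $g$ is analytic, its zeros therefore form a null set.

The signs of $D(k)$ and $g(\zeta(k))$ agree unless $\Delta(k)$ or $|g(\zeta(k))|$ is small, and this excludes an arbitrarily small proportion of the $k$. By equidistribution, the average of $\mu$ converges to an integral over $\mathcal{G}^{n-1}$, which does not depend on $\Omega$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}[Least number of facets]\label{thm:law}
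Suppose Assumptions~\ref{as:W}--\ref{as:NR} hold. Then, as $\epsilon\to0$,
\begin{equation*}
r_0(\epsilon)\sim r^*(\epsilon)\sim|\cP(\epsilon)|\sim\frac{\gamma\,L^{n-1}}{(n-1)!\;\ell_2\ell_3\cdots\ell_n}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
For $s\in\{n-1,n\}$ and times $0=t_0\leq t_1\leq\dots\leq t_s$, define
\begin{equation*}
\phi(t_1,\dots,t_s)=\sum_{j=1}^s\ell_{n+1-j}\,(t_j-t_{j-1}).
\end{equation*}
For a set of labels, $\phi$ is evaluated at the sorted times. We need two properties. The first is the identity
\begin{equation}
\phi(t_1,\dots,t_n)=\Phi(t_1,\dots,t_n)-\Phi(0,t_1,\dots,t_{n-1}).
\label{eq:phi}
\end{equation}
The second is that adding to $n-1$ times one more, not exceeding the largest, does not increase $\phi$. Indeed, $\phi=\int_0^{t_s}\ell_{n-J(v)}\,dv$, where $J(v)$ counts the times below $v$, and the $\ell_j$ are non-decreasing.

Let $\nu(X)$ be the sum of $\mu(k)$ over all $0<k_1<\dots<k_{n-1}$ with $\phi(k)\leq X$. In terms of the successive differences of $k$, this region is a simplex. So Lemma~\ref{lem:mean} gives
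\begin{equation}
\nu(X)\sim\frac{\gamma X^{n-1}}{(n-1)!\;\ell_2\cdots\ell_n}.
\label{eq:nu}
\end{equation}

Put $N=\lceil2L/\ell_1\rceil$. Then $T_\eta(p)\leq N$ for all $p$, where $\eta\asymp\epsilon$ is the parameter that defines $\cP(\epsilon)$. Also, every set with $\phi\leq L$ has times at most $N$. Fix a small $\delta>0$. Call a set $S$ of $n-1$ labels with times at most $N$ \emph{good} if its times are distinct and positive and no $(\delta,N)$-bad set contains it. By Assumption~\ref{as:NR}, only $o(L^{n-1})$ sets with times at most $N$ fail to be good.

\emph{Upper bound.} Each $p\in\cP(\epsilon)$ realizes a set $S$ whose times are at most $T_\eta(p)$. Apart from $o(L^{n-1})$ vectors $p$, this set is good. Let its times be $k_1<\dots<k_{n-1}$, and write $T=k_{n-1}$. Since $T-1<T_\eta(p)$ and $A$ is invertible,
\begin{equation*}
\|pA^T\|\geq C^{-1}\epsilon .
\end{equation*}

Let $\pi y$ be the determinant whose columns are $y$ and the vectors of $S$. Then $\pi=\pm\|\pi\|p$. Adding the label $(0,1)$ to the good set $S$ shows that
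\begin{equation*}
\|\pi\|\geq\exp\bigl(-\Phi(0,k_1,\dots,k_{n-1})-\delta N\bigr).
\end{equation*}
On the other hand,~\eqref{eq:detup} gives $\|\pi A^T\|\leq C\exp(-\Phi(k_1,\dots,k_{n-1},T))$. Dividing, and using~\eqref{eq:phi},
\begin{equation*}
\|pA^T\|\leq C\exp(-\phi(S)+\delta N).
\end{equation*}
Hence $\phi(S)\leq L+2\delta N$, and
\begin{equation}
|\cP(\epsilon)|\leq\nu(L+2\delta N)+o(L^{n-1}).
\label{eq:up}
\end{equation}

\emph{Lower bound.} Let $\Q$ be a polytope within distance $\epsilon$ of $\F$. Consider the pairs $(S,p)$ such that $S$ is good, $p$ realizes $S$, and $\phi(S)\leq L-2\delta N$. We show that Lemma~\ref{lem:cap} assigns different facets of $\Q$ to different pairs.

Take one such $S$, and add a label whose time does not exceed the largest time of $S$. Call the resulting set $U$, its sorted times $t$, and the matrix of its vectors $Y$. Up to sign, a cofactor of $Y$ is the determinant obtained by replacing one column by a coordinate vector, which we regard as having time zero. By~\eqref{eq:detup} and the monotonicity of $\Phi$, it has modulus at most $C\exp(-\Phi(0,t_1,\dots,t_{n-1}))$. The set $U$ is not bad, so Cramer's rule and the two properties of $\phi$ give
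\begin{equation}
\|Y^{-1}\|\leq C\exp(\phi(U)+\delta N)\leq C\exp(\phi(S)+\delta N)\leq C\epsilon^{-1}\exp(-\delta N).
\label{eq:inv}
\end{equation}

Suppose that $c$ is assigned to both $(S,p)$ and $(S',p')$, with $S\neq S'$. We may assume that the largest time of $S'$ does not exceed that of $S$. Form $U$ by adding to $S$ a label of $S'\setminus S$. Then $\|cY\|\leq C\epsilon$ by~\eqref{eq:cap}. By~\eqref{eq:inv}, $1=\|c\|\leq C\exp(-\delta N)$, which is false for small $\epsilon$.

Suppose next that $c$ is assigned to both $(S,p)$ and $(S,-p)$. Form $U$ by adding the label $(0,1)$. Since $Y$ is invertible, $pe_1\neq0$, and we can choose $\alpha$ with $(c-\alpha p)e_1=0$. Then $\|(c-\alpha p)Y\|\leq C\epsilon$, so $c$ is within $C\exp(-\delta N)$ of $p$ or of $-p$. By Lemma~\ref{lem:cap}, $|c(w-w')|\leq2\epsilon$ for some $w$ and $w'$ that respectively maximize and minimize $p$ over $\W$. But $p(w-w')$ is a width of $\W$, and is at least $C^{-1}$. This is again a contradiction. Therefore
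\begin{equation}
r_0(\epsilon)\geq\nu(L-2\delta N)-o(L^{n-1}).
\label{eq:low}
\end{equation}

Since $N/L\to2/\ell_1$ and $\delta$ is arbitrary, the theorem follows from~\eqref{eq:chain}, \eqref{eq:nu}, \eqref{eq:up} and~\eqref{eq:low}.
\end{IEEEproof}

\begin{cor}\label{cor:RKK}
Suppose Assumptions~\ref{as:W}--\ref{as:NR} hold. The number of facets of the $\epsilon$-approximation of~\cite{RKK+05}, divided by $r^*(\epsilon)$, tends to $\prod_{j=2}^n(\ell_j/\ell_1)$.
\end{cor}
\begin{IEEEproof}
That approximation is a multiple of $\F_{s-1}$. Here $s$ is the least integer with $A^s\W\subseteq\alpha\W$, for a threshold $\alpha\asymp\epsilon$. Thus $s\sim L/\ell_1$.

Define good sets as above, with $N=s$. A vector that realizes a good set realizes no other set with times at most $s$, since otherwise the good set would lie in a set $U$ with $D(U)=0$. By Lemma~\ref{lem:mean}, the number of facets of $\F_{s-1}$ is therefore asymptotic to $\gamma s^{n-1}/(n-1)!$.
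\end{IEEEproof}

\section{Systems that may be resonant}
\label{sec:res}

We now drop Assumption~\ref{as:NR}, so that $A$ may be singular or have Jordan blocks. The first result shows that the slowest eigenvalue is absent from the upper bound for every system.

\begin{theorem}\label{thm:all}
Suppose Assumptions~\ref{as:W} and~\ref{as:A} hold. Then
\begin{equation*}
\limsup_{\epsilon\to0}\frac{r^*(\epsilon)}{L^{n-1}}\leq\frac{2m^{n-1}}{\ell_2\ell_3\cdots\ell_n},
\end{equation*}
where the right-hand side is zero if $A$ is singular.
\end{theorem}
\begin{IEEEproof}
Take a real Schur decomposition of $A$, ordered by decreasing modulus. Let $E_j$ be the span of the first $j-1$ Schur vectors, or of the first $j-2$ if a $2\times2$ block would otherwise be split. Then $\{0\}=E_1\subseteq\dots\subseteq E_n$ are invariant subspaces, and the map induced by $A$ on $\R^n/E_j$ has spectral radius $|\lambda_j|$.

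Fix $\delta>0$, and put $N_j=\lceil(1+\delta)L/\ell_j\rceil+n$, so that $N_n\leq\dots\leq N_2$. For small $\epsilon$,
\begin{equation*}
\sum_{k\geq N_j}\max_{w\in\W}\operatorname{dist}(A^kw,E_j)\leq\epsilon,\qquad j=2,\dots,n .
\end{equation*}
For each $k\geq N_n$, replace the summand $A^k\W$ in~\eqref{eq:F} by its orthogonal projection onto $E_j$, where $j\geq2$ is least with $k\geq N_j$. The summands with $k\geq N_2$ then add up to a segment or a point. The new sum is thus a polytope $\Q$ within distance $n\epsilon$ of $\F$. Its summand at time $k$ has at most $m$ edge directions, and lies in $E_j$ whenever $k\geq N_j$.

Let $H$ be the hyperplane through the origin parallel to a facet of $\Q$, and let $E$ be the largest $E_j$ contained in $H$. Then $H$ is spanned by $E$ and $n-1-\dim E$ edge directions of summands, independent modulo $E$.

For each $j\geq2$, at most $j-2$ of these directions have time $N_j$ or later. If $E_j\subseteq H$ there are none. Otherwise they lie in $H\cap E_j$, which has dimension at most $j-2$. So the latest has time less than $N_2$, the next has time less than $N_3$, and so on.

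Summing over the possible values $n-s$ of $\dim E$ shows that $\Q$ has at most $2\sum_{s=1}^n\prod_{j=2}^s(mN_j)$ facets. Apply Lemma~\ref{lem:scale}, and let $\delta\to0$.
\end{IEEEproof}

The second result determines the order of growth for all algebraic data, and hence for all rational data, when $\W$ is a zonotope.

\begin{theorem}\label{thm:alg}
Suppose Assumptions~\ref{as:W} and~\ref{as:A} hold, $\W$ is a zonotope, and $A$ and $e_1,\dots,e_m$ have algebraic entries. Then there is an integer $d\in\{0,\dots,n-1\}$ such that, as $\epsilon\to0$,
\begin{equation*}
r_0(\epsilon)\asymp r^*(\epsilon)\asymp|\cP(\epsilon)|\asymp L^d .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Let $\chi(N)$ be the number of hyperplanes spanned by vectors of labels with times at most $N$. Since $T_\eta(p)=O(L)$ uniformly in $p$, we have $|\cP(\epsilon)|\leq2\chi(CL)$.

For a lower bound, choose a spanning set $S$ and a unit normal $p$ for each hyperplane counted by $\chi(N)$. Because $\W$ is a zonotope, $p$ realizes $S$. Suppose Lemma~\ref{lem:cap} assigns the same $c$ to two hyperplanes. Then $\|cY\|\leq C\epsilon$ for an invertible matrix $Y$ of label vectors with times at most $N$.

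The determinant of $Y$ is a nonzero element of a fixed number field. Its denominator and its conjugates are at most $\exp(CN)$ in modulus. Taking the norm gives $|\det Y|\geq\exp(-CN)$, and hence $\|Y^{-1}\|\leq\exp(CN)$. This contradicts $\|c\|=1$ if $N$ is a small enough multiple of $L$. So $r_0(\epsilon)\geq\chi(L/C)$. By~\eqref{eq:chain}, it remains to prove that $\chi(N)\asymp N^d$.

Choose $q\geq n$ such that no ratio of distinct nonzero eigenvalues of $A^q$ is a root of unity. Divide the labels into finitely many classes. Each label with time less than $q$ is a class by itself. For each $i$ and each $k$ with $q\leq k<2q$, the labels $(k+qt,i)$, $t\geq0$, form a class, whose vectors we write as $v(t)$.

For every row vector $c$, the sequence $cv(t)$ is a nondegenerate linear recurrence of order at most $n$. By Schmidt's theorem~\cite{Schmidt99}, such a sequence either vanishes identically or has at most $Z$ zeros, where $Z$ depends only on $n$.

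For a hyperplane $H$ spanned by label vectors, let $E(H)$ be the span of the classes whose vectors all lie in $H$. There are finitely many possibilities for $E(H)$. Define
\begin{equation*}
d=\max_H\bigl(n-1-\dim E(H)\bigr).
\end{equation*}
Each hyperplane counted by $\chi(N)$ is spanned by $E(H)$ and at most $d$ vectors with times at most $N$. Thus $\chi(N)=O(N^d)$, which completes the proof if $d=0$.

Let $d\geq1$, let $H_0$ attain the maximum, and put $E=E(H_0)$. Then $H_0$ is spanned by $E$ and vectors $v_1(t_1^0),\dots,v_d(t_d^0)$ from infinite classes that are not contained in $H_0$. For each $j$, choose a vector $y_j\notin H_0$ from the class $v_j$, and define
\begin{equation*}
f_j(t)=\det\bigl(\text{a basis of }E,\ v_1(t_1),\dots,v_d(t_d),\ y_j\bigr).
\end{equation*}
We have $f_j(t^0)\neq0$. In each variable separately, $f_j$ either vanishes identically or has at most $Z$ zeros. Induction on the number of variables shows that $f_j$ has at most $dZ(N+1)^{d-1}$ zeros in $\{0,\dots,N\}^d$.

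So, for all but $O(N^{d-1})$ tuples $t$, the space spanned by $E$ and the $v_j(t_j)$ is a hyperplane that contains none of the classes $v_1,\dots,v_d$ entirely. By Schmidt's theorem again, each such hyperplane arises from at most $Z^d$ tuples. Finally, $E$ is spanned by finitely many label vectors, so $\chi(CN)\geq C^{-1}N^d$.
\end{IEEEproof}

\begin{remark}
Theorems~\ref{thm:law} and~\ref{thm:alg} both need an arithmetic hypothesis. Let $\W$ be a square, and let $A$ be one half of the rotation by $\pi\vartheta$. Take $\vartheta$ irrational, with $|\vartheta-a/b|\leq\exp(-b^2)$ for infinitely many fractions $a/b$. Then $\F$ has infinitely many edges, so $r^*(\epsilon)$ is unbounded. However, replacing $\vartheta$ by $a/b$ moves $\F$ by $O(\exp(-b^2))$ and produces a polygon with at most $4b$ edges. By Lemma~\ref{lem:scale}, $r^*(\epsilon)=O(\sqrt{L})$ along a sequence $\epsilon\to0$.
\end{remark}

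\section{Examples}
\label{sec:ex}

The new figures in this section are values of the leading asymptotic terms. They are not computed facet counts.

\subsection{Eigenvalues of equal modulus}

The examples in~\cite{Trodden16} are a double integrator with a square disturbance set, under two feedback gains. Each closed-loop matrix has a conjugate pair of eigenvalues, and the determinants are $0.18875$ and $0.633$. Thus $\ell_1=\ell_2\approx0.834$ in the first case and $\ell_1=\ell_2\approx0.229$ in the second.

For a square in the plane, Theorems~\ref{thm:law} and~\ref{thm:all} have the same leading term, $4L/\ell_2$. At $\epsilon=10^{-4}$ its values are about $44$ and $161$. The sets computed in~\cite{Trodden16} by the method of~\cite{RKK+05} have $48$ and $172$ facets. This agreement is what Corollary~\ref{cor:RKK} suggests when $\ell_1=\ell_2$, although we have not verified Assumption~\ref{as:NR} for these two matrices.

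\subsection{A system with one slow mode}

Let $\W$ be the unit box in $\R^3$, and let
\begin{equation*}
A=V^{-1}\operatorname{diag}\left(\tfrac{19}{20},\tfrac12,\tfrac3{10}\right)V,\qquad
V=\begin{bmatrix}11&1&1\\1&11&1\\1&1&11\end{bmatrix}.
\end{equation*}
Condition (a) of Proposition~\ref{prop:NR} follows from the prime factorizations of the eigenvalues. Condition (b) holds because $V$ has no zero entry. For $i=i'$, condition (c) follows from (a). For $i\neq i'$, it requires $(\lambda_j/\lambda_{j'})^k$ to differ from a nonzero integer power of $11$, which it does.

Theorem~\ref{thm:law} therefore applies with $\gamma=18$, and gives $r^*(\epsilon)\sim9L^2/(\ell_2\ell_3)\approx10.8\,L^2$. For the method of~\cite{RKK+05}, the leading term is $9L^2/\ell_1^2\approx3421\,L^2$. Pruning thus reduces the number of inequalities by a factor that tends to about $317$. No other choice of normals does better to leading order.

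\section{Conclusions}
\label{sec:conc}

We have determined, to leading order as $\epsilon\to0$, the least number of inequalities in an $\epsilon$-accurate RPI polytope for every nonresonant system, and hence for almost every stable system. Giving each normal its own horizon yields a matrix $P$ with which a single LP attains this number. For resonant systems with algebraic data and zonotopic disturbances, we have determined the order of growth but not the constant. For the remaining resonant systems, only an upper bound has been proved.

\end{document}
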